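# Memory–Pass Trade-offs for Lipschitz Bandits over Streamed Catalogs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipschitz bandits model sequential choice among many arms when nearby arms have similar rewards. Recent algorithms attain near-optimal regret with $O(1)$ stored arms, but they generate their arms from the coordinates of a known cube. In the motivating applications, arms are items of a catalog that has to be read. We study a catalog of $n$ items streamed $P$ times past a learner that can store $m$ of them. For horizon $T$, zooming dimension $z$, and at least polylogarithmically many passes, we show that the minimax regret is

$$\min\Big\{\sqrt{nT},\ \ T^{\frac{z+1}{z+2}}+T\,(mP)^{-1/z}\Big\}.$$

This is tight up to logarithmic factors in doubling metrics, and up to a factor $(nT)^{o(1)+O(1/m)}$ in arbitrary metrics. Our algorithms use only distances between items in hand. The lower bound holds even for points of a cube that arrive in random order with visible coordinates. On large catalogs, the zooming rate therefore requires $mP$ of order $T^{z/(z+2)}$.

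## 1 Introduction

In a multi-armed bandit problem, a learner repeatedly pulls an arm and observes its random reward. With $n$ unrelated arms and $T\ge n$ rounds, the optimal regret is of order $\sqrt{nT}$. Lipschitz bandits remove the dependence on $n$ by assuming that mean rewards vary slowly in a metric. The zooming algorithm has regret $\tilde O(T^{(z+1)/(z+2)})$, where $z$ is the dimension of the near-optimal arms (Kleinberg et al., 2019).

That algorithm stores polynomially many arms. Motivated by recommendation systems with millions of items, Anonymous (2024) studied Lipschitz bandits under the memory constraint of streaming bandits, where an arm must be stored to be pulled. That paper proposed two algorithms, MBUD and MBAD, which store two arms. Zhu & Huang (2025) obtained near-optimal regret with $O(\log T)$ bits.

These algorithms create their own stream. They enumerate subcubes of $[0,1]^d$, so a sweep presents each region once, and any region can be requested at will. A real catalog offers neither convenience. Some regions contain many near-duplicates scattered through the stream, others contain a single item, and there may be no coordinates. Testing every item forfeits the benefit of the metric, while skipping duplicates seems to require remembering what has been seen. We ask how much similarity information is worth to a learner that must read its arms and can keep only a few.

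**Table 1: Comparison with earlier results, omitting logarithmic factors.**

| Result | Access to arms | Stored arms | Regret |
|---|---|---|---|
| Kleinberg et al. (2019) | covering oracle | $\mathrm{poly}(T)$ | $T^{\frac{z+1}{z+2}}$ |
| Anonymous (2024) | any point of a cube | $O(1)$ | $T^{\frac{z+1}{z+2}}$ |
| Agarwal et al. (2022) | stream, no metric | $O(1)$ | $\sqrt{nT}$ |
| Theorem 1 | stream, any metric of covering dimension $d$ | $m\ge2$ | $T^{\frac{d+1}{d+2}}+T(mP)^{-1/d}$ |
| Theorem 2(a) | stream, doubling metric | $m\ge4$ | $T^{\frac{z+1}{z+2}}+T(mP)^{-1/z}$ |
| Theorem 3 (lower bound, $n\ge T$) | stream, random order | $m$ | $T^{\frac{z+1}{z+2}}+T(mP)^{-1/z}$ |

### 1.1 Our Contributions

We show that the value of the metric is governed by the product $mP$.

Our first tool is a one-pass sampler that stores one item. In any metric space, it returns an item near each prescribed target with probability about the inverse of the covering number, however unevenly the catalog is distributed. For large catalogs, this gives the optimal worst-case regret for every $m\ge2$ and $P\ge1$.

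We then arrange the items that the sampler can return into a tree. The tree is specified by a short random seed, and its edges are recovered from the stream when needed. Searching it gives the zooming version of the trade-off, without coordinates or knowledge of $z$.

Finally, we prove two matching lower bounds for random-order streams. One gives the learner unlimited statistics but shows it only distances. The other shows it coordinates but counts its bits. With polylogarithmic memory and passes, the regret is $\tilde\Omega(\min\{T,\sqrt{nT}\})$ even on the unit interval. This is the rate obtained by ignoring the metric, so the constant-memory guarantees for cubes do not extend to catalogs read in few passes.

### 1.2 Related Work

**Lipschitz bandits.** Uniform discretization was analyzed by Kleinberg (2004), and adaptive discretization by Kleinberg et al. (2019) and Bubeck et al. (2011). Our tree search repeats at increasing depths, as in Anonymous (2024) and Zhu & Huang (2025).

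The closest trade-off is the memory–batch characterization of Lyu & Huang (2026). There, every point of the cube is available but adaptivity is limited, and a constant number of batches with logarithmic memory still gives polynomially small average regret. Here, adaptivity is unrestricted but access to arms is limited. Our use of the list of heavily pulled arms in the lower bound follows that paper and Huang et al. (2026).

**Memory-efficient learning.** Streaming bandits without a metric were studied by Assadi & Wang (2020), Agarwal et al. (2022), and He et al. (2024). Our comparison with a retained incumbent adapts the method of Liau et al. (2018).

**Sampling and covers.** Chen & Zhang (2018) sample from streams with near-duplicates using Euclidean grids. Keeping an item until a later one of higher priority arrives comes from Babcock et al. (2002). Random priorities in graphs go back to Luby (1986), and Czumaj et al. (2025) analyze the covering radius of one such round. Our levels and growing radii draw on Thorup & Zwick (2005) and Awerbuch & Peleg (1990). The scheduling argument is a standard one for parallel backtrack search (see Karp & Zhang, 1993).

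## 2 Problem Setup and Preliminaries

**Notations.** We assume $n,T\ge2$ and put $\ell=\lceil\log_2(4nT)\rceil$. A tilde hides powers of $\ell$. Hidden constants and exponents may depend on the fixed parameters $d,z,c$ below, and on the doubling constant when one is assumed.

### 2.1 Problem Setup

A catalog $\mathcal X$ consists of $n$ items with an unknown metric $D$ of diameter at most 1. Distinct items may be at distance zero. Pulling $x$ gives an independent reward in $[0,1]$ with mean $\mu(x)$, where $|\mu(x)-\mu(x')|\le D(x,x')$. By randomized rounding, we may take rewards to be binary. Let $x^*$ be a best item, $\mu^*=\mu(x^*)$, and $\Delta(x)=\mu^*-\mu(x)$. The regret is the expected sum of $\Delta$ over the $T$ pulls.

The catalog is presented $P$ times in a fixed order, and each presentation is a *pass*. The learner has $m$ *slots* for items and $W$ further bits, and it knows $n,T,m,P$. While an item is presented, the learner may:

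- measure distances among that item and the stored items;
- copy any of these items into slots;
- pull stored items any number of times.

An unstored item cannot be measured or pulled until it is presented again. Only pulls consume rounds, and pulling may continue after the last pass.

### 2.2 Covering Dimension and Zooming Dimension

Let $\mathcal N(Y,r)$ be the least number of sets of diameter at most $r$ that cover $Y$, and let $\mathcal X_s=\{x:\Delta(x)\le s\}$. Fix $0<z\le d$ and $c\ge1$. The class $\mathcal C(d,z)$ consists of the instances with

$$\mathcal N(\mathcal X_s,r)\le c\,s^{-z}(s/r)^d\qquad\text{for all }0<r\le s\le1.\tag{1}$$

Taking $s=1$ bounds the covering dimension by $d$. Taking $r$ proportional to $s$ bounds the zooming dimension by $z$. In particular, $\mathcal C(d,d)$ only requires $\mathcal N(\mathcal X,r)\le cr^{-d}$.

A metric is *doubling* with constant $C_D$ if every set of diameter $s$ is covered by $C_D$ sets of diameter at most $s/2$. If $C_D\le2^d$, the usual zooming condition $\mathcal N(\mathcal X_s,s)=O(s^{-z})$ implies (1). Condition (1) does not itself require doubling.

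## 3 Warm Up: Uniform Discretization Algorithm

This section treats $\mathcal C(d,d)$ and introduces the two subroutines used throughout.

**Algorithm overview.** Phase $j$ samples enough items that one of them lies within $2^{-j}$ of $x^*$. Each sampled item is compared with an incumbent. After the last phase, the learner plays the incumbent.

**Exploration strategies.** A natural sampler keeps an item until a nearby item arrives. It fails because a slowly drifting sequence can erase every item near $x^*$. Random levels limit this drift.

Fix a power of two $B\ge2$, an integer $L\le\ell$ with $B^L\ge n$, and $\gamma\in\{1,4\}$. Give each item a *level* $\lambda(x)\in\{0,\dots,L\}$ with $\mathbb P[\lambda(x)\ge k]=B^{-k}$ for $k\le L$. Put

$$a_k=\sum_{i=0}^{k-1}\gamma^i,\qquad \kappa=a_L,\qquad w=64\ell B(L+1),\qquad r_j=\frac{2^{-j}}{2\kappa}.$$

The following notions refer to one pass and one scale $r>0$.

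- Item $u$ *evicts* $x$ if $u$ comes later, $\lambda(u)>\lambda(x)$, and $D(x,u)\le\gamma^{\lambda(x)}r$.
- An item is *live* at time $t$ if it is among the first $t$ items and none of them evicts it. An item that is never evicted is a *leader*.
- Starting from $x$ and repeatedly moving to the first evictor leads to a leader $\pi_r(x)$.
- The *territory* of a leader $p$ is the ball of radius $a_{\lambda(p)}r$ around $p$.

These notions do not depend on what the learner stores. One slot therefore suffices to follow the fate of any one item.

**Lemma 1.** *(i) Every $x$ lies in the territory of $\pi_r(x)$, so $D(x,\pi_r(x))\le\kappa r$.*

*If the levels are $4\ell$-wise independent, then with probability at least $1-1/T$ the following also hold at every scale $r$.*

*(ii) At every time, a set of diameter at most $r/2$ contains at most $w$ live items.*

*(iii) If $\gamma=4$, a set of diameter at most $r/4$ meets the territories of at most $w$ leaders.*

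We call the levels *sparse* when (ii) and (iii) hold.

> **Algorithm 1: SIEVE$(Y,r,A)$** (one pass, one slot)
>
> 1. For each arriving item $u$:
>    - If $u$ evicts the stored item at scale $r$, empty the slot.
>    - If $u\in Y$, mark it independently with probability $1/(2A)$.
>    - If $u$ is marked and the slot is empty, store $u$.
> 2. Return the stored item, if any.

SIEVE returns only leaders. Fix the levels, and suppose that $Y$ never contains more than $A$ live items. A leader $x\in Y$ is returned if it is marked and no other item live at its arrival is marked. Hence

$$\mathbb P[\text{SIEVE returns }x]\ge\frac1{4A}.\tag{2}$$

**Compare strategy.** One slot holds an incumbent $y$, together with a lower confidence bound $b$. Initially $y$ is the first item and $b=0$.

> **Algorithm 2: PROBE$(x,j)$**
>
> 1. For $i=1,\dots,j$:
>    - Let $\hat\mu$ be the mean of $\lceil2\cdot4^i\ln T\rceil$ fresh pulls of $x$.
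>    - If $\hat\mu-2^{-i}>b$, set $(y,b)\leftarrow(x,\hat\mu-2^{-i})$.
>    - If $\hat\mu+2^{1-i}<b$, reject $x$ and return.
> 2. Accept $x$.

The *clean event* is that every such estimate is within $2^{-i}$ of its mean. By Hoeffding's inequality, it fails with probability at most $2T^{-3}$.

**Lemma 2.** *On the clean event, $b$ never decreases and $b\le\mu(y)$. Moreover:*

*(i) If $\Delta(x)\le2^{-j}$, then PROBE$(x,j)$ accepts and leaves $b\ge\mu^*-3\cdot2^{-j}$.*

*(ii) If $b\ge\mu^*-6\cdot2^{-j}$ at the call, then PROBE$(x,j)$ has regret $O(2^j\ell)$ and accepts only if $\Delta(x)\le9\cdot2^{-j}$.*

> **Algorithm 3: Streaming uniform discretization**
>
> Take $(B,L,\gamma)=(2,\ell,1)$, $A_j=wc(r_j/2)^{-d}$, and $M_j=\lceil16A_j\ln T\rceil$. Let $J\ge0$ be the largest integer with $2^{J(d+2)}\le T$ and $\sum_{j\le J}\lceil M_j/(m-1)\rceil\le P$.
>
> 1. For $j=1,\dots,J$, run SIEVE$(\mathcal X,r_j,A_j)$ a total of $M_j$ times, with $m-1$ runs per pass and fresh independent levels in each run. Call PROBE$(x,j)$ on each returned $x$.
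> 2. Play $y$ in all remaining rounds.

**Theoretical result.** We use Algorithm 3 when $P\ge2\ell$. For smaller $P$, a greedy net built in one pass already gives the stated bound.

**Theorem 1.** *For every $m\ge2$ and $P\ge1$, there is a learner with $O(m\ell)$ bits, given $d$ and $c$, whose regret on every instance of $\mathcal C(d,d)$, in every order, is*

$$\tilde O\Big(T^{\frac{d+1}{d+2}}+T(mP)^{-1/d}\Big).$$

Each slot yields one sample per pass, and accuracy $2^{-j}$ needs about $2^{jd}$ samples. The lemmas are proved in Appendix A and the theorem in Appendix B.

## 4 Adaptive Discretization Algorithm

This section replaces $d$ by $z$ in both terms of the regret.

**Algorithm overview.** The learner must now avoid spending passes, as well as pulls, on poor regions. We fix one $4\ell$-wise independent assignment of levels to stream positions. A random polynomial over a finite field specifies it with $O(\ell^2)$ bits.

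The levels define a tree. Its root has territory $\mathcal X$. Its nodes at depth $j\ge1$ are the leaders at scale $r_j$. The root is the parent of every depth-1 node, and for $j\ge1$ the parent of a depth-$(j+1)$ node $x$ is $\pi_{r_j}(x)$. Phase $J$ searches this tree to depth $J$, descending only from accepted nodes.

**Exploration strategies.** A *task* lists children of a node $p$ at depth $j$. A waiting task records only the position of $p$ and $O(\ell)$ further bits. Its first pass loads $p$, so that membership in the territory can be tested on arrival.

In later passes, the task holds items of the territory until they are evicted at scale $r_{j+1}$. Each held item $x$ has an *escort*, which starts as a copy of $x$ and is replaced by any item that evicts it at scale $r_j$. At the end of the pass, the escort is $\pi_{r_j}(x)$. A surviving item is thus a child of $p$ exactly when its escort is $p$. The root needs no escorts. We use two ways of choosing which items to hold.

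*(a) Doubling metrics.* Take $(B,L,\gamma)=(2,\ell,1)$ and $A=wC_D^{\lceil\log_2(8\ell)\rceil}$. Each node has one task. It runs SIEVE on the territory $12A\ell$ times in succession, with scale $r_{j+1}$, parameter $A$, and fresh marks. It records the positions of the children found and reports each child once. The task uses $s=3$ slots and $\tau=1+12A\ell$ passes.

*(b) Arbitrary metrics.* Take

$$L=\min\{\lfloor m/2\rfloor-1,\lceil\sqrt\ell\,\rceil\},\qquad B=2^{\lceil\ell/L\rceil},\qquad\gamma=4.$$

Territories can now contain very different numbers of live items, so tasks split as needed. Give positions $4\ell$-wise independent uniform *tags* in $\{0,1\}^{5\ell}$, independently of the levels. A task carries a string $\sigma$, initially empty, and holds the live items of the territory whose tags begin with $\sigma$. If it would have to hold more than $L$ items, it *overflows*: it reports nothing and creates tasks for $\sigma0$ and $\sigma1$, unless $|\sigma|=5\ell$. Otherwise it reports the children it finds. The task uses $s=2L+1$ slots and $\tau=2$ passes.

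> **Algorithm 4: Streaming adaptive discretization**
>
> Let $g=\lfloor(m-1)/s\rfloor$. The *generation* of a task is one more than that of the task that created it.
>
> 1. For $J=1,\dots,\ell$, create the initial task of the root. While tasks are waiting:
>    - If fewer than $\tau$ passes remain, go to step 2.
>    - Run in parallel the $g$ waiting tasks of highest generation, or all of them if there are fewer.
>    - For each reported child $x$, at depth $j$ say, call PROBE$(x,j)$. If $x$ is accepted and $j<J$, create its initial task.
> 2. Play $y$ in all remaining rounds.

**Theoretical result.** Version (a) needs the doubling constant. Neither version needs $d$, $z$, or $c$.

**Theorem 2.** *Let $m\ge4$ and $P\ge12\tau\ell^3=\ell^{O(1)}$. Algorithm 4 uses $m$ slots and $\tilde O(m)$ bits. On every instance of $\mathcal C(d,z)$, in every order, its regret is at most*

$$\Gamma\cdot\Big(T^{\frac{z+1}{z+2}}+T(mP)^{-1/z}\Big),$$

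*where $\Gamma=\ell^{O(1)}$ for version (a) on doubling metrics, and $\Gamma=2^{O(\sqrt\ell+\ell/m)}$ for version (b) on arbitrary metrics.*

Without doubling, the territories of many nodes could overlap, and the same region would be searched repeatedly. Lemma 1(iii) prevents this, which is why the eviction radius grows with the level in version (b). The proof is in Appendix C.

## 5 Lower Bounds

This section shows that the trade-off cannot be improved. Write

$$\Psi(S)=\min\Big\{\sqrt{nT},\ T^{\frac{z+1}{z+2}}+T(SP)^{-1/z}\Big\}.$$

**Theorem 3.** *Let $d$ be a positive integer, $0<z\le d$, and $c\ge2^d+1$. For every learner with $m\ge1$ slots and $P\ge1$ passes, there is a doubling instance in $\mathcal C(d,z)$ with $n$ items on which its regret, under a uniformly random order, is $\Omega(\Psi(S))$. This holds:*

*(a) with $S=m$, if the learner sees only distances, even when $W$ is unlimited;*

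*(b) with $S=W+m\ell$, if the items are points of $([0,1]^d,\|\cdot\|_\infty)$ and their coordinates are visible.*

The hard catalog hides one slightly better item among many duplicates. Recognizing a duplicate takes a slot for a long stretch of the stream, or else substantial communication between parts of the stream. The proof is in Appendix D.

Probing every item gives regret $\tilde O(\sqrt{nT})$ with two slots and $\ell$ passes (Appendix A). Choosing the better of this learner and ours yields the characterization.

**Corollary 4.** *For $d,z,c$ as in Theorem 3, allow $W$ to be any budget at least that of the relevant algorithm. The minimax regret on $\mathcal C(d,z)$ is:*

1. *$\tilde\Theta(\Psi(m))$ over all metrics when $z=d$ and $m\ge2$, provided $n\ge T$ or $P\ge\ell$;*
2. *$\tilde\Theta(\Psi(m))$ over metrics with a fixed doubling constant $C_D\ge2^d+1$, for $m,P$ as in Theorem 2;*
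3. *$\Psi(m)$ up to a factor $2^{O(\sqrt\ell+\ell/m)}$ over all metrics, for $m,P$ as in Theorem 2.*

## 6 Conclusion and Discussion

When arms must be read, memory and passes substitute for each other through their product. On large doubling catalogs, the zooming rate is attainable once $mP$ reaches about $T^{z/(z+2)}$, and not before. Four stored arms suffice, but only with polynomially many passes.

Two questions remain open here. For $z<d$, our upper bound needs polylogarithmically many passes, so we do not determine the constant-pass regret in that case. We also do not know whether the factor $\Gamma$ for arbitrary metrics can be made polylogarithmic.

## A Proofs of the Lemmas

### A.1 Proof of Lemma 1

Levels strictly increase along the chain from $x$ to $\pi_r(x)$, and a step from level $i$ has length at most $\gamma^ir$. This proves (i).

Let $h=4\ell$. We use the following bound of Bellare & Rompel (1994). If $h\ge4$ is even and $X$ is a sum of $h$-wise independent variables in $[0,1]$, then for $v>0$,

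$$\mathbb P\big[|X-\mathbb EX|\ge v\big]\le8\Big(\frac{h\,\mathbb EX+h^2}{v^2}\Big)^{h/2}.$$

Fix a ball $Q$ of the catalog, a time $t$, and a level $k$. Let $Q_t$ be the items of $Q$ among the first $t$. Call a level-$k$ item of $Q_t$ *exposed* if no later item of $Q_t$ has a higher level. Let $Z$ be the last $8hB^{k+1}$ items of $Q_t$, or all of $Q_t$ if there are fewer.

The number of items of $Z$ with level at least $k$ has mean at most $8hB$. It exceeds $16hB$ with probability at most $8\cdot2^{-h}$.

If $Z\ne Q_t$, then $8hB^{k+1}\le n\le B^L$, so $k<L$. The number of items of $Z$ with level above $k$ then has mean $8h$, and it is zero with probability at most $8\cdot2^{-h}$. When it is nonzero, every exposed item belongs to $Z$.

Thus there are at most $16hB$ exposed items, except with probability $16\cdot2^{-h}$. There are at most $n^2$ distinct balls. The bound therefore holds for all $(Q,t,k)$ except with probability

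$$16n^3(L+1)2^{-4\ell}\le1/T.$$

On this event, a ball of diameter at most $\gamma^kr$ contains at most $16hB$ live items of level $k$, because each of them is exposed.

A set of diameter at most $r/2$ lies in a ball of diameter at most $r$. Summing over $k$ gives (ii).

For (iii), take a point of the given set. The level-$k$ leaders whose territories meet the set lie within distance $(a_k+\frac14)r$ of that point. Since $a_k=(4^k-1)/3$, this ball has diameter at most $4^kr$. Leaders are live at time $n$, so summing over $k$ gives (iii). ∎

### A.2 Proof of Lemma 2

The claims about $b$ follow from its update rule. If $\Delta(x)\le2^{-j}$ and $i\le j$, then

$$\hat\mu+2^{1-i}\ge\mu(x)+2^{-i}\ge\mu^*\ge b.$$

So $x$ is accepted, and the last step leaves $b\ge\mu(x)-2^{1-j}$. This proves (i).

Under the hypothesis of (ii), surviving step $i$ implies $\mu(x)\ge b-3\cdot2^{-i}$, and hence $\Delta(x)\le9\cdot2^{-i}$. Every pull in step $i$ therefore has gap at most $18\cdot2^{-i}$, trivially so for $i=1$. Step $i$ costs $O(2^i\ell)$, and summing over $i$ proves (ii). ∎

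### A.3 Exhaustive search

For each $j\ge1$ with $4^j\le T/n$, use one pass to call PROBE$(x,j)$ on every item. Then play $y$. Each pass probes $x^*$, so by Lemma 2(i), pass $j$ starts with $b\ge\mu^*-6\cdot2^{-j}$. If $J$ passes are made, the regret is $O(n2^J\ell+T2^{-J})=\tilde O(\sqrt{nT})$ for $n\le T$. For $n>T$, the bound $\sqrt{nT}$ is trivial.

## B Proof of Theorem 1

Suppose first that $P\ge2\ell$. In each run of SIEVE in phase $j$, the levels are sparse with probability at least $1/2$. In that case, (1) and Lemma 1(ii) bound the number of live items by $A_j$. By (2), the run returns $\pi_{r_j}(x^*)$ with overall probability at least $1/(8A_j)$. This item has gap at most $2^{-j}$ by Lemma 1(i).

The runs are independent, so phase $j$ finds no such item with probability at most $T^{-2}$. These failures, and failure of the clean event, contribute $O(1)$ regret.

Otherwise, Lemma 2(i) shows by induction that phase $j$ starts with $b\ge\mu^*-6\cdot2^{-j}$ and ends with $b\ge\mu^*-3\cdot2^{-j}$. Since $M_j=\tilde O(2^{jd})$, the regret is at most

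$$\sum_{j\le J}M_j\,O(2^j\ell)+3T2^{-J}=\tilde O\big(T^{\frac{d+1}{d+2}}\big)+3T2^{-J}.$$

The integer $J+1\le\ell$ violates one of the two constraints defining $J$. If it violates the first, then $2^{-J}\le2T^{-1/(d+2)}$. If it violates the second, then $\sum_{j\le J+1}M_j\ge(m-1)P/2$, so $2^{-J}=\tilde O((mP)^{-1/d})$. Either case gives the bound.

Now suppose that $P<2\ell$. Put $m'=\min\{m-1,T^{d/(d+2)}\}$ and $r=(c/m')^{1/d}$. In one pass, store each item whose distance from all stored items exceeds $r$. This stores at most $m'$ items, one of which is within $r$ of $x^*$. Exhaustive search on these items needs no further passes. The regret is $Tr+\tilde O(\sqrt{m'T})$, which gives the bound because $P<2\ell$.

In both cases, the levels of stored items and the counters take $O(m\ell)$ bits. ∎

## C Proof of Theorem 2

Throughout, $\Gamma$ denotes a factor of the form in the theorem, whose hidden constant may change between occurrences. The quantities $\ell,w,\kappa,s,\tau$ are at most $\Gamma$. In version (b), so is $2^{4\ell/L}$.

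**Listing children.** Condition on sparse levels. For a node $p$ at depth $j$, let $A_p\ge1$ be the largest number of items of its territory that are simultaneously live at scale $r_{j+1}$.

In version (a), the territory has diameter at most $2^{-j}$, while $r_{j+1}/2=2^{-j}/(8\ell)$. Doubling and Lemma 1(ii) give $A_p\le A$. By (2), a task misses a given child with probability at most $e^{-3\ell}$. There are at most $n\ell^2$ pairs of a phase and a child. So no child is missed, except with probability $1/T$.

In version (b), put $e_p=\lceil\log_2A_p\rceil+\lceil4\ell/L\rceil\le5\ell$. At a fixed time, the probability that some $L+1$ live items of the territory share their first $e_p$ tag bits is at most

$$A_p^{L+1}2^{-e_pL}\le n2^{-4\ell}.$$

Take a union bound over at most $n\ell$ nodes and $n$ times. Except with probability $1/T$, no task of any node $p$ overflows with $|\sigma|=e_p$. Then $p$ has at most $2^{e_p+1}\le8A_p2^{4\ell/L}$ tasks per phase. Every tag extends exactly one of its non-overflowing strings.

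In both versions, the tasks of a node therefore report each of its children exactly once. We assume this, sparse levels, and the clean event. The excluded events have probability $O(1/T)$ and contribute $O(1)$ regret.

**Progress.** We claim that phase $J$ starts with $b\ge\mu^*-6\cdot2^{-J}$. This is clear for $J=1$.

For the induction step, put $x_J=\pi_{r_J}(x^*)$ and $x_j=\pi_{r_j}(x_{j+1})$ for $1\le j<J$. These nodes form a path from the root. By Lemma 1(i),

$$\Delta(x_j)\le\sum_{i\ge j}\kappa r_i=2^{-j}.$$

By Lemma 2(i), each $x_j$ is accepted in turn. A completed phase $J$ thus ends with $b\ge\mu^*-3\cdot2^{-J}$, which proves the claim. In particular, Lemma 2(ii) applies to every probe.

**Counting probes and tasks.** An accepted node at depth $j$ has gap at most $9\cdot2^{-j}$, so its territory lies in $Y_j=\mathcal X_{10\cdot2^{-j}}$. The same inclusion holds for the root, which we count as accepted. By (1), $Y_j$ has a cover by

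$$N_j=O(\kappa^d2^{jz})$$

sets of diameter at most $r_j/4=r_{j+1}/2$. By Lemma 1(ii), each phase has at most $wN_j$ accepted nodes at depth $j$, and at most $wN_j$ probes at depth $j+1$.

In version (b), $A_p$ is at most $w$ times the number of covering sets that meet the territory of $p$. By Lemma 1(iii), each covering set meets at most $w$ territories at depth $j$. Summing over the accepted nodes at depth $j$ gives

$$\sum_pA_p\le w^2N_j.$$

In both versions, phase $J$ therefore creates at most $\Gamma2^{Jz}$ tasks.

**Memory and passes.** The running tasks and the incumbent occupy $gs+1\le m$ slots. A phase has at most $6\ell^2$ generations. Each task creates at most $f=\ell^{O(1)}$ tasks and uses $\ell^{O(1)}$ bits.

Call the tasks run together a *group*. If a group contains a task of generation $i$, it contains all waiting tasks of generation $i+1$. Hence at most $gf$ tasks of any one generation are ever waiting. The total memory is $\tilde O(m)$ bits.

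A group with fewer than $g$ tasks contains all waiting tasks, so it raises the lowest waiting generation. A phase therefore has at most $6\ell^2$ such groups. If the passes run out in phase $J$, counting all groups up to the one that does not fit gives

$$P\le\tau\ell\big(6\ell^2+\Gamma2^{Jz}/g\big).$$

Since $P\ge12\tau\ell^3$ and $g=\Omega(m/s)$, we obtain $2^{-J}\le\Gamma(mP)^{-1/z}$. Playing $y$ then costs at most $6T2^{-J}\le\Gamma T(mP)^{-1/z}$. If all $\ell$ phases finish, playing $y$ costs $O(1)$.

**Regret of the probes.** Let $j_0=\lceil(\log_2T)/(z+2)\rceil$. Children of accepted nodes at depths $j\ge j_0$ have gap at most $10\cdot2^{-j_0}$. All their pulls together cost at most $10T2^{-j_0}$. By Lemma 2(ii), the remaining probes cost at most

$$\ell\sum_{j<j_0}wN_j\,O(2^j\ell)\le\Gamma2^{j_0(z+1)}.$$

Both terms are at most $\Gamma T^{(z+1)/(z+2)}$. ∎

## D Proof of Theorem 3

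Since $\min\{u,v+v'\}\le\min\{u,v\}+\min\{u,v'\}$ for nonnegative numbers, it suffices to prove the two lower bounds

$$\Omega\big(\min\{\sqrt{nT},\,T^{\frac{z+1}{z+2}}\}\big)\tag{3}$$

and

$$\Omega\big(\min\{\sqrt{nT},\,T(SP)^{-1/z}\}\big).\tag{4}$$

All rewards below are Bernoulli.

### D.1 Sites and the statistical bound

Given $N\ge2$, put $\theta=2^{-d/z}\le\frac12$ and choose $h$ with $2^{d(h-1)}<N\le2^{dh}$. Take as *sites* any $N$ of the points

$$(1-\theta)\sum_{i=0}^{h-1}\theta^i\omega_i,\qquad\omega_i\in\{0,1\}^d.$$

They lie in $[0,1]^d$, and their pairwise distances are at least $(1-\theta)\theta^{h-1}\ge N^{-1/z}/2$. Sites that share their first $i$ digits form a set of diameter at most $\theta^i$. The sites thus have covering number at most $2^dr^{-z}$ for $r\le1$. Any catalog placed on them, with at most one exceptional item, satisfies (1) and has doubling constant at most $2^d+1$.

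We use the following bound from the proof of Theorem 5.1 of Auer et al. (2002). Let $2\le N\le T$ and $0<\epsilon\le\frac14\sqrt{N/T}$. If a uniformly chosen one of $N$ Bernoulli arms has mean $\frac12+\epsilon$ and the others have mean $\frac12$, every learner has regret $\Omega(\epsilon T)$.

Apply this to $N=\min\{n,\lceil T^{z/(z+2)}\rceil\}$ sites, padded with duplicates to $n$ items. Take $\epsilon=\min\{N^{-1/z}/2,\frac14\sqrt{N/T}\}=\Omega(\sqrt{N/T})$. This proves (3).

### D.2 Hiding one good item

Let $\delta\le1/100$ be a small absolute constant, fixed in D.4. We may assume $n\ge4/\delta$ and $T\ge4$, since otherwise (3) implies (4). For a number of sites $N=\Theta(SP)$ chosen below, put

$$k=\Big\lceil\frac T{\delta n}\Big\rceil\le\frac T2,\qquad\epsilon=\min\Big\{\frac{N^{-1/z}}2,\frac1{20\sqrt k}\Big\}.$$

Then $\epsilon T$ is at least of the order in (4).

In both constructions, one item at a uniformly random position is the *needle*. It has mean $\frac12+\epsilon$ and is at distance at least $\epsilon$ from every other item. All other items have mean $\frac12$. The stream is exchangeable, so it is a mixture of fixed catalogs in uniformly random order.

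Suppose, for a contradiction, that the regret on each of these catalogs is below $\epsilon T/20$. By Markov's inequality, the needle is pulled at least $k$ times with probability at least $0.9$. This event depends on at most the first $k$ rewards of the needle. By Pinsker's inequality, making those rewards fair coins changes its probability by at most $\sqrt{2k\epsilon^2}<0.1$. Thus

$$\mathbb P[\text{the needle is pulled at least }k\text{ times}]\ge0.8\quad\text{when all rewards are fair coins.}\tag{5}$$

From now on, all rewards are fair coins.

### D.3 Distances only

Put $G=40mP$ and $N=40G$. Place the $n$ items independently and uniformly on the sites, and call the resulting metric $D_0$. Choose the needle $i$ uniformly. For $x\ne i$, set $D(i,x)=\max\{D_0(i,x),\epsilon\}$, and leave all other distances unchanged. This preserves the triangle inequality.

An item is *accessible* when it is stored or presented. Say that an item *meets a twin* if it and another item of its site are accessible together. The executions under $D$ and $D_0$ agree until $i$ meets a twin. Under $D_0$, the execution is independent of $i$, and at most $T/k\le\delta n$ items are pulled at least $k$ times. We show that, in expectation, at most $n/10$ items meet a twin. The probability in (5) is then at most $\delta+0.1$, a contradiction.

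Call an item *isolated* if no other item of its site is within $G$ positions of it, cyclically. The expected number of non-isolated items is at most $2Gn/N=n/20$.

Number the presentations $1,\dots,Pn$. There are at most $mPn$ pairs $(x,t)$ such that $x$ is stored when step $t$ begins. Suppose an isolated item $u$ first meets a twin at step $t$. One of the two is being presented, and the other, say $x$, is stored. The last presentation of $x$ was more than $G$ steps earlier, so $x$ has been stored since then. Charge $u$ to the $G$ pairs $(x,t')$ with $t-G<t'\le t$.

A pair $(x,t')$ can be charged by $x$ itself. It can also be charged by an isolated item of the same site presented in $[t',t'+G)$, and there is at most one such item. Hence at most $2mPn/G=n/20$ isolated items meet a twin. This proves (4) in case (a).

### D.4 Visible coordinates

We use the following theorem of Razborov (1992). Alice holds $U\subseteq[4\nu]$ and Bob holds $V\subseteq[4\nu]$, where $|U|=|V|=\nu$ and $|U\cap V|\le1$. Any public-coin protocol that decides whether the sets intersect, with error at most $1/3$, uses $\Omega(\nu)$ bits.

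Put $\nu=\lceil CSP\rceil$ for a large absolute constant $C$, and let $N=4\nu$. If $n<10\nu$, then $T(SP)^{-1/z}=O(Tn^{-1/z})$. In that case (4) follows from (3), because $\min\{\sqrt{nT},Tn^{-1/z}\}\le T^{(z+1)/(z+2)}$. So assume $n\ge10\nu$.

The hard distribution chooses a uniform set $U$ of $\nu$ sites. The needle is placed uniformly in $U$. All other items are placed independently and uniformly outside $U$.

**The protocol.** The players relabel the sites by a public random permutation. They publicly choose one of the first $\lfloor n/\nu\rfloor$ blocks of $\nu$ consecutive positions, uniformly at random.

Alice fills the positions outside the block with independent uniform sites outside $U$. Bob draws an independent uniform label in $[3\nu]$ for each position of the block. He maps the distinct labels into $V$ by a uniformly random injection.

They simulate the learner with fair rewards. Bob runs it inside the block, and Alice runs it elsewhere and after the last pass. There are at most $2P$ handovers. Each transmits the $W$ bits, the stored items, and the round number, for a cost of $O(S)$ bits.

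Bob lists the sites pulled at least $k$ times in total during his turns. The players answer "intersecting" if any of the following happens:

1. Alice receives a stored item whose site is in $U$.
2. Bob's list has more than $20\delta\nu$ entries.
3. The list is shorter, Bob sends it, and it contains a site of $U$.

The total communication is $O(SP+\delta\log(1/\delta)\,\nu)$.

**Disjoint inputs.** Given the relabeled $U$, Bob's injection is a uniform injection into the complement of $U$. All $n$ items are therefore independent and uniform outside $U$, and the execution is independent of the chosen block. The expected length of Bob's list is at most

$$\frac{T}{k\lfloor n/\nu\rfloor}\le2\delta\nu.$$

Events 1 and 3 are impossible, so the players answer "intersecting" with probability at most $0.1$.

**Intersecting inputs.** Fix a position $i$ of the block and the labels at its other positions. With probability at least $2/3$, the label at $i$ differs from all of them. It is then mapped to the common site with probability $1/\nu$. Given this and the relabeled $U$, the common site is uniform in $U$, and the other labels are mapped by a uniform injection into the complement of $U$.

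These events are disjoint for different $i$. The law of the simulated instance therefore dominates $2/3$ times the hard distribution conditioned on the needle lying in one of the blocks. That condition fails with probability at most $\nu/n\le0.1$. By (5), with probability at least $\frac23\cdot0.7>0.46$, the stream has a needle that is pulled at least $k$ times.

If Alice simulates one of those pulls, event 1 occurs. Otherwise the needle's site is on Bob's list, so event 2 or 3 occurs.

The acceptance probabilities in the two cases differ by a constant. A constant number of repetitions thus solves Razborov's problem with $O(SP+\delta\log(1/\delta)\,\nu)$ bits. For small enough $\delta$ and large enough $C$, this contradicts the $\Omega(\nu)$ bound. This proves (4) in case (b). ∎
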